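\documentclass{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SK}{\mathrm{SK}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Mean-field theory can fail for non-Ising spin glass models with Kac potential in van der Waals and non-additive limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mori's replica argument predicts that a spin glass with a non-negative Kac potential has the free energy of its mean-field model. We show that this prediction is false for general bounded spins, with symmetric Gaussian interactions. We construct a one-component, finitely valued spin whose low-temperature free energy lies strictly below the mean-field value for every Kac potential in the van der Waals limit, in every dimension. In the non-additive limit, the same holds whenever a nonzero Fourier mode of the potential is close enough to one, and the spin amplitude is then spontaneously modulated in space. For the power law $1/r^\alpha$ with $\alpha$ just below the dimension, a four-valued spin in zero magnetic field is also a counterexample at suitable parameters. If vector spins with random single-site energies are allowed, every non-constant non-additive potential admits a counterexample.
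\end{abstract}
\maketitle

\section{Introduction}
Weak interactions of long range are expected to reproduce mean-field theory. For attractive Kac potentials in the van der Waals limit, this is the Lebowitz-Penrose theorem~\cite{LP}. Mori~\cite{Mori} proved the corresponding statement for ferromagnets in the non-additive limit, where the range is comparable to the system size, and Tsuda and Nishimori~\cite{TN} included random fields. Mori's result holds for every bounded spin. He also observed that each integer moment of a spin glass partition function is the partition function of such a ferromagnet. Through the replica method, he conjectured that the quenched free energy does not depend on the potential either.

For Ising spins, there is now much rigorous support for this. Guerra and Toninelli~\cite{GT} and Franz and Toninelli~\cite{FT} obtained the free energy of the Sherrington-Kirkpatrick (SK) model in the van der Waals limit for positive-definite potentials. Okuyama and Ohzeki~\cite{OO} treated the non-additive limit, both on the Nishimori line and for symmetric interactions with non-negative Fourier modes. After coarse graining, a Kac model is a balanced multi-species model. For such models, Bates and Sohn~\cite{BS} proved a one-sided comparison with the one-species model, and Chen, Issa, and Mourrat~\cite{CIM} proved equality for Ising spins in zero field without convexity. Marinari, Mourrat, and Parisi~\cite{MMP} obtained the SK value, again for Ising spins in zero field, on all vertex-transitive graphs of diverging degree. Variational formulas for non-convex models with fields and with vector spins have also appeared~\cite{BM,CHI}.

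Is this independence of the potential a property of long-range interactions, or of Ising spins? Reference~\cite{OO} proposes to extend the equivalence to other spins, and the replica argument sees no obstacle. However, the two block interpolations of Ref.~\cite{OO} have opposite signs: spatial variation of the magnetization raises the free energy, whereas spatial variation of the overlap lowers it. When $\sigma_i^2$ is not constant, the local self-overlap behaves like a magnetization, and the two effects compete even for symmetric interactions.

In this paper, we show that the second effect can win. Our main result gives a single one-component spin, with a tuned single-site energy, for which mean-field theory fails at low temperature for every Kac potential in the van der Waals limit. It also fails for every non-additive potential with a nonzero Fourier mode close enough to one. Modulated states are known for Kac potentials with a repulsive part~\cite{GP}. Here the potential is non-negative, it may be positive definite, and the modulation is caused by the disorder. We then give two further counterexamples and a sufficient condition for exactness. We know of no earlier counterexample to Mori's prediction.

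Section II fixes the model, and Sec.~III collects comparison estimates. The main result is proved in Sec.~IV. Section V examines how the answer depends on the spin and the potential, and Sec.~VI concludes.

\section{Model}
Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$. Each spin takes values in a finite set $\Sigma\subset\mathbb R^m$, where $m=1$ except in Theorem~\ref{thm:all}. The Hamiltonian is
\begin{equation}
\cH(\sigma)=-X_K(\sigma)+\sum_iV(\sigma_i),\qquad
X_K(\sigma)=\sum_{i,j}\sqrt{\frac{K_{ij}}2}\,J_{ij}\,\sigma_i\cdot\sigma_j=\frac12\sum_{i,j}W_{ij}\,\sigma_i\cdot\sigma_j .
\end{equation}
Here the $J_{ij}$ are independent standard Gaussian variables, $K$ is symmetric with non-negative entries, and $W_{ij}=\sqrt{K_{ij}/2}\,(J_{ij}+J_{ji})$. We call $K$ normalized if its row sums are one. The mean-field model has the same $\Sigma$ and $V$, and $K^{\SK}_{ij}=1/N$. We write
\begin{equation}
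f(K)=-\frac1{\beta N}\E\log\sum_\sigma e^{-\beta\cH(\sigma)},\qquad G(K)=\frac1N\E\max_\sigma\{-\cH(\sigma)\},
\end{equation}
so that
\begin{equation}
-G(K)-\beta^{-1}\log|\Sigma|\le f(K)\le-G(K).\label{fG}
\end{equation}

In the \emph{non-additive limit}, $K_{ij}=K_L(i-j)$ is normalized, and $NK_L(\lfloor Lx\rfloor)$ converges in $L^1$ to a probability density $U(x)$ on the unit torus. This includes the power law $U(x)\propto|x|^{-\alpha}$ with $0\le\alpha<d$. The Fourier modes are
\begin{equation}
U_{\bm n}=\int U(x)\cos(2\pi\bm n\cdot x)\,dx,\qquad \bm n\in\mathbb Z^d .
\end{equation}
In the \emph{van der Waals limit}, $K$ is the periodization of an even probability distribution $K_\gamma$ on $\mathbb Z^d$, and $\gamma^{-d}K_\gamma(\lfloor x/\gamma\rfloor)$ converges in $L^1(\mathbb R^d)$ to a probability density $\phi(x)$. We let $L\to\infty$ first and $\gamma\to0$ afterwards.

In either limit, mean-field theory is called exact if $f(K^{\SK})-f(K)\to0$. We measure its failure by
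\begin{equation}
\Delta(\beta)=\liminf\,\big[f(K^{\SK})-f(K)\big].
\end{equation}
Throughout, $z$ is a standard Gaussian variable, products of spin configurations are taken site by site, and $c,C$ are positive constants that may change from line to line.

\section{Coarse graining and comparison of potentials}
Set $\|K\|_1=N^{-1}\sum_{i,j}|K_{ij}|$.

\begin{lemma}\label{lem:cont}
Both $|f(K)-f(K')|$ and $|G(K)-G(K')|$ are at most $C\|K-K'\|_1^{1/2}$, where $C$ depends only on $\Sigma$.
\end{lemma}
\begin{proof}
By comparing with the entrywise minimum, we may assume $K\le K'$. Then $X_{K'}$ has the law of $X_K$ plus an independent copy of $X_{K'-K}$. By Jensen's inequality, the added term does not decrease $G$ or $-f$. It increases them by at most $N^{-1}\E\max X_{K'-K}$. This is a maximum of $|\Sigma|^N$ centered Gaussian variables of variance at most $CN\|K-K'\|_1$.
\end{proof}

In the non-additive limit, we may therefore replace $K$ by either of the following matrices, with an arbitrarily small error.

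The \emph{bounded approximation} is $\min(K_{ij},C/N)$ plus the constant that restores the row sums, with $C$ large. The vector $\cos(2\pi\bm n\cdot i/L)$ is an eigenvector, and its eigenvalue is as close to $U_{\bm n}$ as we wish. For normalized matrices with $NK_{ij}$ bounded, Ref.~\cite[Theorem 1.1]{BvH} gives $\E\|W\|\le2+o(1)$ for the operator norm. By Gaussian concentration, $\|W\|\le3$ with probability tending to one. Likewise, $N^{-1}\max_A(-\cH)$ concentrates around its mean for any set $A$ of configurations and any normalized $K$.

The \emph{block approximation} divides the torus into many equal cubes, whose number is fixed as $L\to\infty$. It replaces $NK_{ij}$ by the average of $U(x-y)$ over the corresponding pair of cubes. The $o(N)$ sites that prevent an equal division into blocks $B_a$ are discarded.

Let $m=1$, and call the empirical distribution of the $\sigma_i^2$ the \emph{type} of $\sigma$. For the SK model on $n$ sites and $r\in[0,1]$, define
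\begin{equation}
p_n(\pi,r)=\frac1n\E\log\sum_{\sigma\text{ of type }\pi}\exp\Big(\beta\sqrt r\,X_{K^{\SK}}(\sigma)-\beta\sum_iV(\sigma_i)\Big).
\end{equation}
The next lemma is the interpolation of Refs.~\cite{GT2,FT} at fixed type.

\begin{lemma}\label{lem:FT}
Let $K$ be constant on each $B_a\times B_b$, with row sum $r_a\le1$ in $B_a$. Restrict the partition function $Z$ to configurations that have the same type $\pi$ in every block. Then
\begin{equation}
\E\log Z\ge\sum_a|B_a|\,p_{|B_a|}(\pi,r_a).\label{FT}
\end{equation}
This remains true when the same independent random fields are added on both sides. Moreover, $p_n$ converges uniformly to a continuous function $p$, and $-\beta f(K^{\SK})\to\max_\pi p(\pi,1)$.
\end{lemma}
\begin{proof}
Let $R_a$ be the overlap of $\sigma$ and $\tau$ in $B_a$. Since $2R_aR_b\le R_a^2+R_b^2$, we have $\E X_K(\sigma)X_K(\tau)\le\frac12\sum_a|B_a|r_aR_a^2$. Equality holds for $\sigma=\tau$, because the blocks have the same type. Gaussian interpolation gives Eq.~(\ref{FT}).

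Taking $K=rK^{\SK}$ with two blocks shows that $np_n$ is superadditive. Hence $p_n(\pi,r)$ converges for rational $\pi$ along admissible $n$. Changing $k$ spins changes the energy by at most $C(1+\|W\|)\sqrt{kn}$, and a Hamming ball of radius $k$ has vanishing entropy per site as $k/n\to0$. Adding a bounded number of sites changes $p_n$ by $o(1)$, and $p_n$ is uniformly Lipschitz in $\sqrt r$. These facts give equicontinuity and uniform convergence. Finally, the number of types is polynomial in $n$.
\end{proof}

\section{Failure of mean-field theory for a one-component spin}
\subsection{Results}
We work with ground states and return to positive temperature through Eq.~(\ref{fG}). In this section, $V$ is defined on all of $\mathbb R$ and satisfies $|V(x)-V(y)|\le C(1+|x|+|y|)|x-y|$. Define
\begin{equation}
\Psi(\rho)=\sup_{\E s^2=\rho}\big\{\sqrt\rho\,\E[zs]-\E V(s)\big\},\qquad\Psi_*=\sup_{\rho\ge0}\Psi(\rho),
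\end{equation}
where $s$ ranges over real random variables coupled with $z$. With $\rho(\sigma)=N^{-1}\sum_i\sigma_i^2$, let
\begin{equation}
A_\omega=\Big\{\sigma\in\Sigma^N:\ \frac1N\sum_i\big|(K\sigma^2)_i-\rho(\sigma)\big|\le\omega\Big\}.
\end{equation}
This is the set of configurations whose local amplitude is nearly uniform.

\begin{lemma}\label{lem:up}
For normalized $K$,
\begin{equation}
N^{-1}\E\max_{A_\omega}(-\cH)\le\Psi_*+C\sqrt\omega+o(1),
\end{equation}
where $C$ depends only on $\Sigma$. In particular, $\limsup G(K^{\SK})\le\Psi_*$.
\end{lemma}

The lower bound allows a non-uniform amplitude. Let $I\subset(0,\infty)$ be a compact interval. We call a family $(s_\rho)_{\rho\in I}$ of uniformly Lipschitz functions \emph{stable} if there is $\theta<1$ such that
\begin{equation}
\E s_\rho(z)^2=\rho,\qquad\E s_\rho'(z)^2\le\theta\rho\qquad(\rho\in I).\label{AT}
\end{equation}
This is a zero-temperature de Almeida-Thouless condition.

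\begin{lemma}\label{lem:low}
Given a stable family and $\delta>0$, there is a finite $\Sigma\subset\mathbb R$ with the following property. For every sequence of normalized matrices with $NK_{ij}$ bounded, and all $\rho_i\in I$,
\begin{equation}
G(K)\ge\frac1N\sum_i\Big\{\sqrt{(K\rho)_i}\ \E[zs_{\rho_i}(z)]-\E V(s_{\rho_i}(z))\Big\}-\delta-o(1).\label{low}
\end{equation}
\end{lemma}

The next lemma supplies a spin for which the two bounds can be separated.

\begin{lemma}\label{lem:V}
There exist $V$, an interval $I$ with an interior point $\rho_*$, and a stable family such that $s_\rho(z)$ attains $\Psi(\rho)$ for all $\rho\in I$. The functions $\Psi$ and $e(\rho)=\E[zs_\rho(z)]/\sqrt\rho$ are smooth on $I$, and
\begin{equation}
\Psi(\rho_*)=\Psi_*,\qquad\Psi'(\rho_*)=\Psi''(\rho_*)=0,\qquad e'(\rho_*)<0<e(\rho_*).
\end{equation}
\end{lemma}

The condition $e'<0$ says that regions of small amplitude follow their random fields more closely than regions of large amplitude. A modulation places these responsive regions next to strong sources of random field. The condition $\Psi''=0$ makes such a modulation cheap. Combining the three lemmas gives the main result.

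\begin{theorem}\label{thm:main}
There exist a finite set $\Sigma\subset\mathbb R$, a function $V$, and constants $\lambda_0<1$ and $\delta,\omega,\beta_0>0$ such that the following holds for every $d\ge1$ and $\beta\ge\beta_0$.
\begin{enumerate}
\item[(i)] In the van der Waals limit, $\Delta(\beta)\ge\delta$ for every potential $\phi$.
\item[(ii)] In the non-additive limit, $\Delta(\beta)\ge\delta$ if $U_{\bm n}\ge\lambda_0$ for some $\bm n\ne0$. In this case, the Gibbs probability of $A_\omega$ tends to zero in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
The power law concentrates at the origin as $\alpha\uparrow d$, so (ii) covers all $\alpha$ close to $d$. The last assertion of (ii) says that a typical configuration has a macroscopically non-uniform amplitude, although the law of the Hamiltonian is translation invariant. By the block approximation, (ii) also shows that the one-species reduction of balanced models~\cite{CIM} does not extend to the free energy $f$ of general spins.
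\end{remark}

\subsection{Proof of Lemma \ref{lem:up}}
We use the Sudakov-Fernique inequality~\cite[Theorem 2.2.3]{AT}: of two Gaussian vectors with the same means, the one with larger mean-square increments has the larger expected maximum.

For $\sigma,\tau\in A_\omega$, put $a=(\sigma^2+\tau^2)/2$, $b=(\sigma-\tau)^2/2$, and $c=(\sigma^2-\tau^2)/2$. Let bars denote site averages, and let $R=\bar a-\bar b$ be the overlap. Since $b$ and $K$ have non-negative entries,
\begin{equation}
\E(X_K(\sigma)-X_K(\tau))^2=c\cdot Kc+2b\cdot Ka-b\cdot Kb\le N\big[\bar c^2+2\bar a(\bar a-R)+C\omega\big].
\end{equation}
Let $Y(\sigma)=\sqrt{\rho(\sigma)}\sum_ig_i\sigma_i$, with independent standard Gaussian $g_i$. Write $x=\sqrt{\rho(\sigma)}$ and $y=\sqrt{\rho(\tau)}$. Since $R\ge-xy$,
\begin{equation}
\frac1N\E(Y(\sigma)-Y(\tau))^2-\bar c^2-2\bar a(\bar a-R)=(x-y)^2\Big[\frac{(x+y)^2}4+R\Big]\ge0 .
\end{equation}
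Thus $Y$ dominates $X_K$ once an independent Gaussian variable of variance $CN\omega$ is added to each $Y(\sigma)$. These variables increase the expected maximum by at most $CN\sqrt\omega$.

Given $g$, couple a uniformly chosen site $i$ with $z$ so that $g_i-z$ has the least $L^2$ norm $w_N$. Then $\E w_N\to0$. Taking $s=\sigma_i$ in the definition of $\Psi$ gives
\begin{equation}
\frac1N\Big[Y(\sigma)-\sum_iV(\sigma_i)\Big]\le\Psi_*+Cw_N
\end{equation}
for every $\sigma$. This proves the first assertion. For the SK model, $A_0=\Sigma^N$. \qed

\subsection{Proof of Lemma \ref{lem:low}}
We construct a configuration by an iteration of the kind introduced by Bolthausen~\cite{Bolt}. We use the following result of Bao, Han, and Xu~\cite[Theorem 2.4]{BHX}.

Let $A$ be symmetric, with independent centered Gaussian entries of variances $K_{ij}=O(1/N)$. Let $F_{t,i}$ be uniformly Lipschitz functions with $F_{t,i}(0)$ bounded. Starting from $y^0=Y^0=0$ and $x^{-1}=0$, set
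\begin{equation}
x_i^t=F_{t,i}(y_i^t),\qquad y_i^{t+1}=(Ax^t)_i-b_{t,i}x_i^{t-1},\qquad b_{t,i}=\sum_jK_{ij}\E F_{t,j}'(Y_j^t).
\end{equation}
Here $(Y_i^t)_t$ is centered Gaussian, with $\E Y_i^{t+1}Y_i^{t'+1}=\sum_jK_{ij}\E X_j^tX_j^{t'}$ and $X_j^t=F_{t,j}(Y_j^t)$. Assume that the variances of $Y_i^t$, $t\ge1$, are bounded below. Let the test functions satisfy $|\psi_i(x)-\psi_i(y)|\le C(1+|x|+|y|)|x-y|$. Then, for fixed $t$,
\begin{equation}
\frac1N\sum_i\big[\psi_i(y_i^1,\dots,y_i^t)-\E\psi_i(Y_i^1,\dots,Y_i^t)\big]\to0\quad\text{in probability}.\label{SE}
\end{equation}
Our $W$ differs from such a matrix $A$ by a diagonal matrix of norm $o(1)$.

Put $Q_i=(K\rho)_i\in I$ and $c_i=\E[zs_{\rho_i}(z)]=\E s_{\rho_i}'(z)$. Choose $F_{0,i}=\sqrt{\rho_i}$, and $F_{t,i}(y)=s_{\rho_i}(y/\sqrt{Q_i})$ for $t\ge1$. By induction, $Y_i^t$ has variance $Q_i$ for $t\ge1$, and $b_{t,i}=b_i=\sum_jK_{ij}c_j/\sqrt{Q_j}$.

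Let $D_t=\max_i\E(X_i^t-X_i^{t-1})^2/\rho_i$. Then $\E(Y_i^{t+1}-Y_i^t)^2\le D_tQ_i$. For jointly Gaussian standard variables $z,z'$, the Hermite expansion and $1-r^k\le k(1-r)$ for $|r|\le1$ give
\begin{equation}
\E(s(z)-s(z'))^2\le\E s'(z)^2\ \E(z-z')^2 .
\end{equation}
Hence $D_{t+1}\le\theta D_t$ by Eq.~(\ref{AT}), and $D_1\le4$. Equation~(\ref{SE}) now yields
\begin{equation}
\frac1Nx^t\cdot Ax^t=\frac1N\sum_ix_i^t\big(y_i^{t+1}+b_ix_i^{t-1}\big)=\frac1N\sum_i\big(c_i\sqrt{Q_i}+b_i\rho_i\big)+O(\theta^{t/2})+o(1).
\end{equation}
By the symmetry of $K$, $\sum_ib_i\rho_i=\sum_ic_i\sqrt{Q_i}$. Therefore $-\cH(x^t)/N$ equals the average in Eq.~(\ref{low}), up to $O(\theta^{t/2})+o(1)$ in probability.

Let $\Sigma$ be the grid of mesh $1/M$ in $[-M,M]$, and round each $x_i^t$ to the nearest point of $\Sigma$. By Eq.~(\ref{SE}), the mean-square rounding error is at most $\sup_\rho\E\,\mathrm{dist}(s_\rho(z),\Sigma)^2+o(1)$. This supremum tends to zero as $M\to\infty$. On the event $\|W\|\le3$, rounding thus changes the energy per site by less than $\delta$, for an $M$ that depends on neither $K$ nor $t$. Concentration turns the resulting bound on $\max(-\cH)$ into a bound on its mean. Finally, we let $t\to\infty$. \qed

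\subsection{Proof of Lemma \ref{lem:V}}
We perturb $V(s)=s^2$, for which $\Psi$ vanishes identically. Take
\begin{align}
V(s)&=s^2+v(s)+\varepsilon^2\kappa s^2,\qquad v=\varepsilon u+\varepsilon^2w,\qquad u(s)=\tfrac98s-\sin s,\\
w(s)&=\tfrac12u'(s)^2+\tfrac49\cos(\sqrt3s)-\cos(\sqrt2s)+(1+4b)\cos s .
\end{align}
Here $\varepsilon>0$ is small, and $b\in[-1,1]$ and $\kappa$ will be chosen below. Every derivative of $v$ of positive order is $O(\varepsilon)$, uniformly on $\mathbb R$. If $\E s^2=\rho$, then
\begin{equation}
\sqrt\rho\,\E[zs]-\E V(s)=-\tfrac12\E(s-\sqrt\rho z)^2-\E v(s)-\varepsilon^2\kappa\rho.\label{square}
\end{equation}
With $y=\exp(-\rho/2)$, define
\begin{equation}
h(\rho)=\E u'(\sqrt\rho z)^2=\tfrac{81}{64}-\tfrac94y+\tfrac12(1+y^4),\qquad F(\rho)=\tfrac49y^3-y^2+(1+4b)y+\kappa\rho .
\end{equation}
Since $u$ is odd, $\E v(\sqrt\rho z)=\varepsilon^2(h/2+F-\kappa\rho)$.

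\emph{Step 1: a global bound.} Taylor's formula gives
\begin{equation}
-\tfrac12(s-\sqrt\rho z)^2-v(s)\le-v(\sqrt\rho z)+\frac{v'(\sqrt\rho z)^2}{2(1-C\varepsilon)} .
\end{equation}
The last term has mean $\varepsilon^2h/2+O(\varepsilon^3)$. By Eq.~(\ref{square}),
\begin{equation}
\Psi(\rho)\le-\varepsilon^2F(\rho)+C\varepsilon^3\qquad\text{for all }\rho\ge0.\label{global}
\end{equation}

\emph{Step 2: the interval.} At $\rho_0=2\log2$, we have $y=1/2$, $h=43/64$, and $h'=1/2$. Also, $\E u''(\sqrt{\rho_0}z)^2=(1-y^4)/2=15/32$. Note that $\frac{15}{16}\log2<\frac{43}{64}<\log2$. We can therefore fix a compact interval $I$ around $\rho_0$ on which
\begin{equation}
\rho\,\E u''(\sqrt\rho z)^2<h(\rho)<\rho h'(\rho).\label{two}
\end{equation}

\emph{Step 3: the maximizers.} For $x$ near one, let $s(z)$ be the unique solution of $xs+v'(s)=\sqrt\rho z$. It is Lipschitz in $z$ and smooth in $(z,x,\rho,\varepsilon,b)$, and its derivatives grow at most polynomially in $z$. At $\varepsilon=0$, we have $\E s^2=\rho/x^2$. The implicit function theorem gives a smooth $x(\rho,\varepsilon,b)$ for which $\E s^2=\rho$ on $I$. Call the resulting function $s_\rho$. It maximizes $\sqrt\rho zs-xs^2/2-v(s)$ pointwise, and so attains $\Psi(\rho)$. It does not depend on $\kappa$.

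Since $u'$ is even, $\E[zu'(\sqrt\rho z)]=0$, which implies $x=1+O(\varepsilon^2)$. Thus
\begin{equation}
\zeta(z):=s_\rho(z)-\sqrt\rho z=-\varepsilon u'(\sqrt\rho z)+O(\varepsilon^2)
\end{equation}
in $L^2$, and this expansion can be differentiated in $z$. Using Eq.~(\ref{square}) and $\E\zeta'=\E[z\zeta]$, we obtain
\begin{align}
\Psi(\rho)&=-\varepsilon^2F(\rho)+O(\varepsilon^3),\label{expPsi}\\
e(\rho)&=1-\frac{\E\zeta^2}{2\rho}=1-\varepsilon^2\frac{h(\rho)}{2\rho}+O(\varepsilon^3),\\
\E s_\rho'^2-\rho&=\E\zeta'^2-\E\zeta^2=\varepsilon^2\big[\rho\,\E u''(\sqrt\rho z)^2-h(\rho)\big]+O(\varepsilon^3).
\end{align}
By joint smoothness, the remainders are $O(\varepsilon^3)$ in $C^2(I)$, uniformly in $b$, and they do not depend on $\kappa$. For small $\varepsilon$, Eq.~(\ref{two}) shows that the family is stable and that $e'<0<e$ on $I$.

\emph{Step 4: tuning.} We have $F''=y[(y-\frac12)^2+b]$. By Eq.~(\ref{expPsi}), $\max_I\Psi''$ is negative at $b=\sqrt\varepsilon$ and positive at $b=-\sqrt\varepsilon$. Choose an intermediate $b$ for which this maximum is zero, and let $\rho_*$ attain it. Then $F''(\rho_*)=O(\varepsilon)$, so $\rho_*\to\rho_0$ as $\varepsilon\to0$. Next, choose $\kappa$ so that $\Psi'(\rho_*)=0$; this does not affect $\Psi''$. Since
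\begin{equation}
F'=-\tfrac23\big(y-\tfrac12\big)^3-2by+\kappa-\tfrac1{12},
\end{equation}
we have $\kappa\to1/12$. By concavity, $\rho_*$ maximizes $\Psi$ on $I$.

For $b=0$ and $\kappa=1/12$, the function $F$ has its unique minimum at $\rho_0$ and grows linearly at infinity. Hence, for small $\varepsilon$, the tuned function satisfies $F\ge F(\rho_*)+c$ outside $I$, with $c$ independent of $\varepsilon$. Equations~(\ref{global}) and (\ref{expPsi}) then give $\Psi(\rho_*)=\Psi_*$. We fix such an $\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Take $V$ from Lemma~\ref{lem:V}. Write $e,e'$ for the values at $\rho_*$, and put $\eta_0=\min\{1/3,\rho_*|e'|/e\}$.

Let $K$ be normalized with $NK_{ij}$ bounded. Suppose that $x_i=\cos(2\pi\bm n\cdot i/L)$, with $\bm n\neq0$ fixed, is an eigenvector with eigenvalue $1-\eta$, where $\eta\in[\eta_0/2,3\eta_0]$. Choose $\rho_i=\rho_*+tx_i$, so that $(K\rho)_i=\rho_i-\eta tx_i$. The $i$th summand in Eq.~(\ref{low}) is
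\begin{equation}
\Psi(\rho_i)+e(\rho_i)\Big[\sqrt{\rho_i(\rho_i-\eta tx_i)}-\rho_i\Big]
=\Psi_*-\frac{e\eta}2tx_i+\Big(\frac{|e'|\eta}2-\frac{e\eta^2}{8\rho_*}\Big)t^2x_i^2+O(t^3).
\end{equation}
For large $L$, the averages of $x_i$ and $x_i^2$ are $0$ and $1/2$. The average of the summands is therefore at least $\Psi_*+|e'|\eta_0t^2/32-Ct^3$. Fix $t>0$ so small that $\rho_*\pm t\in I$ and this bound equals $\Psi_*+4\delta$ with $\delta>0$. Take $\Sigma$ from Lemma~\ref{lem:low}. Then
\begin{equation}
\liminf G(K)\ge\Psi_*+3\delta.\label{gain}
\end{equation}
Neither $\delta$ nor $\Sigma$ depends on $K$ or $d$.

\emph{Non-additive limit.} Let $\lambda_0=1-\eta_0^2/2$, and suppose that $U_{\bm n}\ge\lambda_0$. Then
\begin{equation}
|U_{(j+1)\bm n}-U_{j\bm n}|\le\int U(x)\,|\exp(2\pi i\bm n\cdot x)-1|\,dx\le\sqrt{2(1-U_{\bm n})}\le\eta_0 .
\end{equation}
Since $U_{j\bm n}\to0$ by the Riemann-Lebesgue lemma, some $j$ satisfies $1-U_{j\bm n}\in[\eta_0,2\eta_0]$. Thus Eq.~(\ref{gain}) holds for all sufficiently accurate bounded approximations. By Lemma~\ref{lem:cont}, it holds for $K$.

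\emph{Van der Waals limit.} Fix $M$ and tile $\Lambda$ by cubes of side $\ell=\lfloor M/\gamma\rfloor$, up to $o(N)$ sites. Let $K'$ be the $\ell$-periodization of $K_\gamma$ inside each cube, and zero elsewhere. Both $K$ and $K'$ dominate $K_\gamma(i-j)$ within a cube, so
\begin{equation}
\limsup_{\gamma\to0}\limsup_{L\to\infty}\|K-K'\|_1\le2\int\phi(x)\min\{1,|x|_1/M\}\,dx .
\end{equation}
The right-hand side tends to zero as $M\to\infty$. As $\gamma\to0$, each cube is a system in the non-additive limit, with $U(x)=M^d\sum_{k\in\mathbb Z^d}\phi(M(x+k))$. Its Fourier mode $\int\phi(x)\cos(2\pi x_1/M)\,dx$ exceeds $\lambda_0$ for large $M$. Hence Eq.~(\ref{gain}) holds for $K'$. Lemma~\ref{lem:cont} and $M\to\infty$ give it for $K$.

\emph{Positive temperature.} Let $\beta_0=\delta^{-1}\log|\Sigma|$. Equations~(\ref{fG}) and (\ref{gain}) and Lemma~\ref{lem:up} give $\Delta(\beta)\ge\delta$ in both limits. Finally, choose $\omega$ with $C\sqrt\omega\le\delta$ in Lemma~\ref{lem:up}. By concentration, with probability tending to one, the Gibbs probability of $A_\omega$ in case (ii) is at most $|\Sigma|^N\exp(-3\beta\delta N/2)$. This tends to zero. \qed

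\section{Dependence on the spin and on the potential}
This section concerns the non-additive limit.

\subsection{Results}
The spin of Theorem~\ref{thm:main} takes many values, and its energy $V$ is not even. For power laws, a simpler example exists. It is a model of Ghatak-Sherrington type~\cite{GS}, with only a crystal field.

\begin{theorem}\label{thm:four}
For every $d$, there is $\alpha_0<d$ with the following property. If $U\propto|x|^{-\alpha}$ and $\alpha_0<\alpha<d$, then $\Delta(\beta)>0$ for $\Sigma=\{\pm\varepsilon,\pm1\}$ and $V(\sigma)=D\sigma^2$, for some $\varepsilon$, $D$, and $\beta$ depending on $\alpha$.
\end{theorem}

With vector spins and site disorder, no condition on the potential is needed.

\begin{theorem}\label{thm:all}
Let $U$ be non-constant. There exist $m$, a finite set $\Sigma\subset\mathbb R^m$, and bounded i.i.d.\ single-site energies $V_i$, used in place of $V$, such that $\Delta(\beta)>0$ for all sufficiently large $\beta$.
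\end{theorem}

In the opposite direction, weakly varying positive-definite potentials are harmless once the spin and the temperature are fixed.

\begin{theorem}\label{thm:exact}
Let $\Sigma\subset\mathbb R$ be finite, let $V$ be non-random, and put $S=\max_\Sigma\sigma^2-\min_\Sigma\sigma^2$. Then $\Delta(\beta)\ge0$ for every $U$. If $U_{\bm n}\ge0$ and $\beta^2S^2U_{\bm n}\le8$ for all $\bm n\ne0$, mean-field theory is exact.
\end{theorem}

\begin{remark}
For Ising spins, $S=0$, and we recover the result of Ref.~\cite{OO} for non-negative modes. In one dimension, the power law has non-negative modes~\cite{OO}, and $\sup_{\bm n\ne0}U_{\bm n}\le\int|U-1|\to0$ as $\alpha\to0$. Thus, for the spin of Theorem~\ref{thm:main} at any fixed $\beta\ge\beta_0$, mean-field theory is exact for small $\alpha$ and fails for $\alpha$ near one. The change occurs strictly inside the non-additive regime.
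\end{remark}

\subsection{Proof of Theorem \ref{thm:four}}
The idea is to place a very susceptible paramagnet of small spins next to a dense phase of large spins. After a shift and a rescaling of $D$, we may take $V(\pm\varepsilon)=0$ and $V(\pm1)=D$. A type is specified by the fraction $x$ of large spins.

Let $\chi$ be the supremum of $\E[zs]/(\E s^2)^{1/2}$ over nonzero $s$ with values in $\{0,\pm1\}$. It suffices to consider $s=\mathrm{sign}(z)1_{|z|>t}$. The ratio is then continuous in $t$, is less than one, and vanishes as $t\to\infty$. Hence $\chi<1$.

Fix $b\in(\chi,1)$ and set $\beta=b/\varepsilon^2$, with $\varepsilon$ small. The small spins alone form an Ising SK model at inverse temperature $b<1$, so $p(0,1)=p_0:=\log2+b^2/4$~\cite{ALR}. Fix $x_1\in(0,1)$ with $x_1\log(2\mathrm e/x_1)\le10^{-4}$. Choose $D$ so that
\begin{equation}
\max_{x\ge x_1}p(x,1)=p_0 .
\end{equation}
Let $x_B$ be a maximizer, and let $\rho_B=x_B+(1-x_B)\varepsilon^2\ge x_1$. Aligning large spins one at a time with the field of the preceding ones gives $X/N=\frac23\sqrt{2/\pi}+o(1)>0.53$ on average. Therefore $p_0\ge p(1,1)\ge\beta(0.53-D)$, and $D\ge0.52$ for small $\varepsilon$.

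\emph{The SK model.} Let $x\le x_1$. The interaction among the large spins has variance $Nx^2/2$. It is determined by their positions and signs, for which there are at most $(2\mathrm e/x)^{xN}$ choices. Its expected maximum is thus at most $0.01xN$. The rest of the interaction has variance at most $N(2x\varepsilon^2+\varepsilon^4)/2$, and we apply the annealed bound to it. This gives
\begin{equation}
p(x,1)\le p_0+x\log(\mathrm e/x)+\beta x(b/2+0.01-D)\le p_0+x\log(\mathrm e/x)-0.01\beta x .
\end{equation}
Maximizing over $x$, we find
\begin{equation}
\lim\big[-\beta f(K^{\SK})\big]\le p_0+\exp(-\beta/100).\label{fourSK}
\end{equation}

\emph{The two phases.} The comparison in Lemma~\ref{lem:up}, restricted to type $x_B$, gives
\begin{equation}
\limsup N^{-1}\E\max X_{K^{\SK}}\le\sqrt{\rho_B}\,(\chi\sqrt{x_B}+\varepsilon)\le\chi'\rho_B,\qquad\chi'=(\chi+b)/2,
\end{equation}
for small $\varepsilon$. Since $1-\sqrt{1-\theta}\le(\theta+\theta^2)/2$ on $[0,1]$,
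\begin{equation}
p(x_B,1-\theta)\ge p_0-\tfrac12\beta\chi'\rho_B(\theta+\theta^2).\label{phaseB}
\end{equation}
Next, consider the Ising SK model at inverse temperature $b'\le b$, with i.i.d.\ centered Gaussian fields of variance $v>0$ in the exponent. For such fields, the replica-symmetric formula holds under the de Almeida-Thouless condition~\cite{Chen}, which is automatic for $b'<1$. The pressure is therefore
\begin{equation}
\log2+\frac{b'^2}4(1-q)^2+\E\log\cosh\big(z\sqrt{b'^2q+v}\big),\qquad q=\E\tanh^2\big(z\sqrt{b'^2q+v}\big).
\end{equation}
From $q\le b'^2q+v$ and $\log\cosh y\ge y^2/2-y^4/12$, this is at least
\begin{equation}
\log2+\frac{b'^2}4+\frac v2-\frac{v^2}{4(1-b^2)^2}.\label{phaseA}
\end{equation}

\emph{The Kac model.} Cut the torus into two equal slabs $A$ and $B$. Let $\theta(y)$ be the integral of $U(y-\cdot)$ over the slab not containing $y$. Put $\Theta_k=\int_A\theta^k=\int_B\theta^k$. Use a block approximation compatible with the slabs, and let $\theta_a$ be the average of $\theta$ on block $a$. Allow only small spins in $A$, and impose type $x_B$ on each block of $B$.

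By Jensen's inequality, we obtain a lower bound by sampling the spins in $B$ from the Gibbs measure of $B$ alone. Given these spins, the sites of a block $a\subset A$ feel independent Gaussian fields of variance $v=\beta^2\varepsilon^2\rho_B\theta_a=\beta b\rho_B\theta_a$. Apply Lemma~\ref{lem:FT} within each slab, with $r_a=1-\theta_a$. Then use Eq.~(\ref{phaseB}) in $B$, and Eq.~(\ref{phaseA}) with $b'=b\sqrt{1-\theta_a}$ in $A$. Block averaging does not increase $\Theta_2$, so for small $\varepsilon$,
\begin{equation}
\liminf\big[-\beta f(K)\big]\ge p_0+\Big[\frac{\beta\rho_B}2(b-\chi')-\frac14\Big]\Theta_1-C\beta^2\Theta_2\ge p_0+c\beta\Theta_1-C\beta^2\Theta_2 .
\end{equation}

As $\alpha\uparrow d$, the normalizing factor of $U$ is of order $d-\alpha$. If $y$ is at distance $r$ from the other slab, then
\begin{equation}
c(d-\alpha)\le\theta(y)\le C(d-\alpha)(1+|\log r|).
\end{equation}
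Hence $\Theta_1\ge c(d-\alpha)$ and $\Theta_2\le C(d-\alpha)^2$. Take $\beta=c_1/(d-\alpha)$, with $c_1$ small and fixed. The gain over $p_0$ is then bounded below as $\alpha\uparrow d$, while the error in Eq.~(\ref{fourSK}) tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:all}}
Choose $\bm n\ne0$ with $\lambda=U_{\bm n}\ne0$. Since $U$ is a density, $|\lambda|<1$. Put $\theta=\lambda(2-|\lambda|)$, so that $|\theta|<1$ and $\lambda(\theta-\lambda)>0$. For small $\kappa,a>0$, let $\mu=\theta\kappa/4$ and $c_0=\sqrt{2/\pi}$. The spin values are
\begin{equation}
\sigma=\tau+\zeta,\qquad\tau=\sqrt{1+\kappa\nu}\ \bm e_k,\qquad\zeta=a(1+\mu\nu)\,\xi/\sqrt m,
\end{equation}
where $\nu=\pm1$, $k\in\{1,\dots,m\}$, and $\xi\in\{\pm1\}^m$. For small $a$, the vector $\sigma$ determines $(\nu,k,\xi)$. With independent uniform labels $k_i$, set
\begin{equation}
V_i(\sigma)=ac_0(\mu+\kappa/2)\,\nu+h\,1_{k\ne k_i}.
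\end{equation}
We split $X_K(\sigma)=X_K(\tau)+\sum_i\zeta_i\cdot(W\tau)_i+X_K(\zeta)$, and note that $|X_K(\zeta)|\le2a^2N\|W\|$. The constants $C$ below are absolute.

\emph{The SK model.} Suppose that a fraction $x$ of the sites has $k\ne k_i$. Resetting these labels changes $X/N$ by at most $C\|W\|\sqrt x$ and saves $hx$. We may thus impose $k=k_i$ everywhere, at a cost of at most $C/h$ in $G$. Then $X(\tau)$ takes $2^N$ values, each of variance at most $CN/m$ for typical labels. Its expected maximum is at most $CN/\sqrt m+o(N)$.

For fixed $(\nu_i)$, the maximum of the middle term over the $\xi_i$ is
\begin{equation}
T(\nu)=\frac a{\sqrt m}\sum_i(1+\mu\nu_i)\sum_k|(W\tau)_{i,k}| .
\end{equation}
Let $\bar\nu$ be the average of the $\nu_i$. The variances of the $(W\tau)_{i,k}$ sum over $k$ to $1+\kappa\bar\nu+o(1)$. By the Cauchy-Schwarz inequality, the mean of $T(\nu)/N$ is at most $ac_0(1+\mu\bar\nu)\sqrt{1+\kappa\bar\nu}+o(1)$. Since $|\zeta_i\cdot\tau_j|\le C/\sqrt m$, the variable $T(\nu)$ is a maximum of Gaussian variables of variance at most $CN/m$. By Gaussian concentration, the largest deviation of the $2^N$ variables $T(\nu)$ from their means is at most $CN/\sqrt m$ on average. Finally, for small $\kappa$,
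\begin{equation}
(1+\mu\bar\nu)\sqrt{1+\kappa\bar\nu}-(\mu+\kappa/2)\bar\nu=1-\tfrac18(1-\theta)\kappa^2\bar\nu^2+O(|\kappa\bar\nu|^3)\le1 .
\end{equation}
We conclude that
\begin{equation}
\limsup G(K^{\SK})\le ac_0+C\big(a^2+m^{-1/2}+h^{-1}\big).
\end{equation}

\emph{The Kac model.} Use a bounded approximation, with eigenvalue $\lambda'$ on $x_i=\cos(2\pi\bm n\cdot i/L)$. Take $k=k_i$, and sample the $\nu_i$ independently with means $x_i$. Let $\xi_i$ be the vector of signs of $(W\tau)_i$. Then $X_K(\tau)$ and $\sum_iV_i$ have mean zero. By the law of large numbers, the conditional variance of $(W\tau)_{i,k}$ is $(1+\kappa\lambda'x_i)/m+o(1)$. Hence
\begin{equation}
\frac1N\E T(\nu)=\frac{ac_0}N\sum_i(1+\mu x_i)\sqrt{1+\kappa\lambda'x_i}+o(1).
\end{equation}
Expanding in $\kappa$ and removing the approximation by Lemma~\ref{lem:cont}, we obtain
\begin{equation}
\liminf G(K)\ge ac_0\big[1+\tfrac1{16}\lambda(\theta-\lambda)\kappa^2-C\kappa^3\big]-Ca^2 .
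\end{equation}
Choose $\kappa$ small, then $a$ small, and then $m$ and $h$ large. This gives $\liminf G(K)>\limsup G(K^{\SK})$, and Eq.~(\ref{fG}) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
By Lemma~\ref{lem:cont}, we may assume that $K$ is a block approximation. Lemma~\ref{lem:FT}, with a maximizing type, gives $\Delta(\beta)\ge0$.

Now assume the condition on the modes, and let $\lambda=\sup_{\bm n\ne0}U_{\bm n}$. The matrix $M=K-K^{\SK}$ is the compression of convolution with $U-1$ to block-constant functions. It is therefore positive semidefinite, with norm at most $\lambda$. Following Refs.~\cite{GT,OO}, we interpolate between the two models, now with a term that compensates for the self-overlap:
\begin{equation}
\Phi(t)=\E\log\sum_\sigma\exp\Big(\beta\sqrt t\,X_K+\beta\sqrt{1-t}\,X_{K^{\SK}}+\frac{\beta^2}4(1-t)\,\sigma^2\cdot M\sigma^2-\beta\sum_iV(\sigma_i)\Big).
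\end{equation}
The two Gaussian processes are independent. Integration by parts gives $\Phi'(t)=-\frac{\beta^2}4\E\langle(\sigma\tau)\cdot M(\sigma\tau)\rangle_t\le0$, where $\sigma,\tau$ are two replicas. Let $\rho_a$ be the average of $\sigma_i^2$ on $B_a$. By Jensen's inequality,
\begin{equation}
\beta N\big[f(K^{\SK})-f(K)\big]\le\log\E\Big\langle\exp\Big(\frac{\beta^2\lambda}4\sum_a|B_a|(\rho_a-\rho(\sigma))^2\Big)\Big\rangle_{\SK}.\label{exch}
\end{equation}
If $S=0$, the right-hand side vanishes. Otherwise, we use that the spins are exchangeable under $\E\langle\cdot\rangle_{\SK}$. Given the total type $\pi$, the block types $(\pi_a)$ have probability at most $N^C\exp(-\sum_a|B_a|H(\pi_a|\pi))$, where $H$ is the relative entropy. Pinsker's inequality gives $H(\pi_a|\pi)\ge2(\rho_a-\rho(\sigma))^2/S^2$. There are polynomially many choices of $(\pi_a)$, so the right-hand side of Eq.~(\ref{exch}) is $O(\log N)$ when $\beta^2S^2\lambda\le8$. \qed

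\section{Conclusions}
Unlike that of a ferromagnet, the free energy of a spin glass with a non-negative Kac potential can differ from its mean-field value. For one suitably chosen one-component spin, this happens at low temperature for every potential in the van der Waals limit. In the non-additive limit, the constant potential is the only one that is mean-field for all finite vector spins with random single-site energies. Mori's reduction of the integer moments to ferromagnets uses only that the spins are bounded. In our examples, the step that fails is therefore the continuation to zero replicas.

We have proved strict inequalities, and have determined neither the limiting free energy nor the optimal pattern. We also do not know whether every non-constant potential has a one-component counterexample. All our examples use spins of variable length and specially chosen single-site energies. They do not decide the question for the spin-one Ghatak-Sherrington model or for isotropic XY and Heisenberg spins.

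\end{document}
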